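# A direct proof of duality for a nondifferentiable fractional program

Claude

*Autonomous unpublished manuscript*

Short proofs are given of the duality and converse duality theorems of Mond and Craven. The program has a convex cone constraint and a concave-convex fractional objective containing two support functions, which are taken to be finite on its open domain. The duality theorem assumes an attained nonnegative maximum and either of two constraint qualifications. Both cases follow from one separation of a compact set from a closed cone, with no appeal to a Kuhn-Tucker theorem or a theorem of the alternative. The converse is proved under the original solvability hypothesis, with no first-order expansion.

## Introduction

Let $X_0\subset\mathbb R^n$ be open and convex, and let $S\subset\mathbb R^m$ be a closed convex cone, with dual cone $S^*=\{y: y^Tb\ge0 \text{ for all } b\in S\}$. Let $f$ be a concave and $g$ a convex real function on $\mathbb R^n$. Let $h:\mathbb R^n\to\mathbb R^m$ be continuous and $S$-convex, so that $y^Th$ is convex for each $y\in S^*$. For closed convex sets $C_1,C_2\subset\mathbb R^n$, write $s_i(x)=\sup\{v^Tx:v\in C_i\}$. Mond and Craven [8] studied the program

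$$\text{(P):}\quad \text{maximize } F(x)=\frac{f(x)-s_1(x)}{g(x)+s_2(x)}\quad\text{over } \Omega=\{x\in X_0:-h(x)\in S\},$$

where the denominator is positive on $\Omega$. The sets $C_i$ may be unbounded, but the numerator and denominator are understood to be real-valued on $X_0$. This finiteness is left unstated in [8]; an example in the last section shows that the duality theorem is false without it.

For $\lambda=(y,v,w)$ in the convex set $\Lambda=S^*\times C_1\times C_2$, put

$$L(x,z,\lambda)=-f(x)+v^Tx+y^Th(x)+z\,[g(x)+w^Tx].$$

The dual program (D) of [8] is to minimize $z$ over those $u\in X_0$, $z\ge0$, $\lambda\in\Lambda$ for which

$$0\in\partial(-f+zg)(u)+\partial(y^Th)(u)+v+zw, \tag{1}$$

$$L(u,z,\lambda)\ge0. \tag{2}$$

Here $\theta\in\partial\varphi(u)$ means that $\varphi(x)\ge\varphi(u)+\theta^T(x-u)$ for all $x$.

As in [8], a *constraint qualification* holds at $x_0\in\Omega$ in either of the following cases.

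(a) Some $\bar x\in X_0$ has $-h(\bar x)\in\operatorname{int}S$.

(b) The set
$$M_b=\{(y^Th(x_0),\psi): y\in S^*,\ \psi\in\partial(y^Th)(x_0)\}$$
is closed, and the constraint is *locally solvable*. The latter means that the directional derivatives $h'(x_0;d)$ exist, and that there is $\delta>0$ with this property: if $\|d\|<\delta$ and $-h(x_0)-h'(x_0;d)\in S$, then $-h(x_0+\alpha d_\alpha)\in S$ for small $\alpha>0$, with suitable $d_\alpha\to d$ as $\alpha\downarrow0$.

Both theorems of [8] will be derived from the following basic facts, all in [9].

(i) A convex function $\varphi$ which is finite near $x$ is continuous at $x$, the set $\partial\varphi(x)$ is nonempty, compact and convex, and $\varphi'(x;d)=\max\{\theta^Td:\theta\in\partial\varphi(x)\}$ (Theorems 10.1 and 23.4).

(ii) $\partial s_i(x)=\{v\in C_i:v^Tx=s_i(x)\}$ (Corollary 23.5.3).

(iii) Two disjoint nonempty closed convex sets, one of them compact, can be strongly separated (Corollary 11.4.2). In particular, $b\in S$ if $y^Tb\ge0$ for all $y\in S^*$.

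(iv) The subdifferential of a sum of finite convex functions is the sum of their subdifferentials (Theorem 23.8). This is used only for the converse theorem.

## Duality theorem

For $z\ge0$, define the convex function $p_z=-f+s_1+z(g+s_2)$. On $\Omega$ it has the sign of $z-F$. Maximizing separately over $y$, $v$ and $w$ gives

$$\sup_{\lambda\in\Lambda}L(x,z,\lambda)=\begin{cases}p_z(x)&\text{if }x\in\Omega,\\ +\infty&\text{if }x\in X_0\setminus\Omega.\end{cases} \tag{3}$$

Also, for any real $z$, adding the two subgradient inequalities in (1) gives

$$L(x,z,\lambda)\ge L(u,z,\lambda)\quad\text{for all }x. \tag{4}$$

**THEOREM 1.** *Under the standing assumptions on* (P), *including finiteness of $s_1$ and $s_2$ on $X_0$, one has* $\sup(\mathrm P)\le\inf(\mathrm D)$. *Suppose further that $x_0$ solves* (P), *that $\mu=F(x_0)\ge0$, and that* (a) *or* (b) *holds at $x_0$. Then $(x_0,\mu,\lambda)$ solves* (D) *for some $\lambda\in\Lambda$, so that* $\max(\mathrm P)=\min(\mathrm D)$.

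**Proof.** If $x\in\Omega$ and $(u,z,\lambda)$ is feasible for (D), then (3), (4) and (2) give $p_z(x)\ge L(x,z,\lambda)\ge0$. Hence $F(x)\le z$, which is the first assertion.

It remains to make $(x_0,\mu,\lambda)$ feasible for (D). Write $p=p_\mu$, so that $p(x_0)=0$ and $p\ge0$ on $\Omega$. By (i), applied to each summand, the set

$$A=\partial(-f+\mu g)(x_0)+\partial s_1(x_0)+\mu\,\partial s_2(x_0)$$

is nonempty, compact and convex, and $p'(x_0;d)=\max_{\xi\in A}\xi^Td$.

Let $M_a$ consist of the pairs $(c,\psi)\in\mathbb R\times\mathbb R^n$ such that, for some $y\in S^*$,

$$c+\psi^T(x-x_0)\le y^Th(x)\quad\text{for all }x. \tag{5}$$

Requiring also equality at $x_0$ gives the subset $M_b$. Take $M=M_a$ in case (a) and $M=M_b$ in case (b). Then $M$ is a convex cone, and $c\le y^Th(x_0)\le0$ for its members.

In case (b), $M$ is closed by hypothesis. In case (a), there is $\varepsilon>0$ with $y^Th(\bar x)\le-\varepsilon\|y\|$ for all $y\in S^*$. Thus (5), at $x=\bar x$, bounds the vectors $y$ associated with a convergent sequence in $M$. Any cluster point of these vectors satisfies (5) for the limit, so again $M$ is closed.

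*The cone $M$ meets $\{0\}\times(-A)$.* If not, then separating the two sets gives $(t,d)$ such that

$$tc+\psi^Td\le0\ \text{ for all }(c,\psi)\in M,\qquad \xi^Td<0\ \text{ for all }\xi\in A.$$

Hence $p'(x_0;d)<0$. Scale $(t,d)$ down until $t\le1$, $x_0+d\in X_0$, $p(x_0+d)<0$ and, in case (b), $\|d\|<\delta$. Since $c\le0$, it follows that

$$c+\psi^Td\le0\quad\text{for all }(c,\psi)\in M. \tag{6}$$

Fix any $y\in S^*$, and use (i) to maximize the left side of (6) over the pairs in $M$ associated with $y$.

In case (a), the maximum is $y^Th(x_0+d)$, attained by a subgradient at $x_0+d$. So (iii) gives $x_0+d\in\Omega$, which contradicts $p(x_0+d)<0$.

In case (b), the maximum is $y^T[h(x_0)+h'(x_0;d)]$. So $-h(x_0)-h'(x_0;d)\in S$, and local solvability gives $x_0+\alpha d_\alpha\in\Omega$ for small $\alpha>0$, with $d_\alpha\to d$. Convexity and continuity then give $p(x_0+\alpha d_\alpha)\le\alpha\,p(x_0+d_\alpha)<0$ for small $\alpha$, again a contradiction.

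Thus $(0,-\xi)\in M$ for some $\xi=\theta+v+\mu w$, where $\theta\in\partial(-f+\mu g)(x_0)$, $v\in\partial s_1(x_0)$ and $w\in\partial s_2(x_0)$. For the associated $y$, inequality (5) at $x_0$ forces $y^Th(x_0)=0$, and then (5) says that $-\xi\in\partial(y^Th)(x_0)$. This is (1) at $(x_0,\mu,\lambda)$, with $\lambda=(y,v,w)$. By (ii), $\lambda\in\Lambda$ and $L(x_0,\mu,\lambda)=p(x_0)+y^Th(x_0)=0$, which gives (2). □

## Converse duality theorem

Let $(u_0,z_0,\lambda_0)$ be feasible for (D), with $\lambda_0=(y_0,v_0,w_0)$. For $\lambda\in\Lambda$ and $0\le\beta\le1$, write

$$\lambda_\beta=(y_\beta,v_\beta,w_\beta)=(1-\beta)\lambda_0+\beta\lambda .$$

In the present notation, the hypothesis of *solvability near $u_0$* in [8] has two parts. First, $g(u_0)+w_0^Tu_0>0$. Second, for each $\lambda\in\Lambda$ and all small $\beta>0$, there is a point $(u_\beta,z_\beta,\lambda_\beta)$ satisfying (1) and

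$$L(u_\beta,z_\beta,\lambda_\beta)=0, \tag{7}$$

with $u_\beta\to u_0$ as $\beta\downarrow0$. No sign is prescribed for $z_\beta$.

**THEOREM 2.** *Under the standing assumptions on* (P), *let $(u_0,z_0,\lambda_0)$ solve* (D). *Suppose either that $z_0=0$ and $F(\hat x)\ge0$ for some $\hat x\in\Omega$, or that $z_0>0$ and solvability near $u_0$ holds. Then* (P) *is solved by $\hat x$ or by $u_0$ respectively, and* $\max(\mathrm P)=\min(\mathrm D)$.

**Proof.** If $z_0=0$, then $0\le F(\hat x)\le\sup(\mathrm P)\le0$, as required. Suppose that $z_0>0$, and fix $\lambda\in\Lambda$.

The first step is to check that the perturbed points are feasible for (D). The coefficient of $z_\beta$ in (7) has a positive limit. Hence $z_\beta$ tends to the number $\bar z$ with $L(u_0,\bar z,\lambda_0)=0$, and $\bar z\le z_0$ by (2). By (4) and its limit as $\beta\downarrow0$, the function $L(\cdot,z,\lambda_0)$ has a nonnegative minimum at $u_0$, both for $z=z_0$ and for $z=\bar z$. Since $L$ is affine in $z$, the same holds for the intermediate value $z^+=\max(\bar z,0)$. By (iv), $(u_0,z^+,\lambda_0)$ is feasible for (D), so $z^+\ge z_0>0$ and $\bar z=z_0$. For small $\beta$, therefore, $z_\beta>0$ and $u_\beta\in X_0$. Thus $(u_\beta,z_\beta,\lambda_\beta)$ is feasible, and $z_\beta\ge z_0$.

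Now $L$ is also affine in $\lambda$, and $L(\cdot,z_0,\lambda_0)\ge0$. Since the coefficient of $z_\beta$ in (7) is positive,

$$0\ge L(u_\beta,z_0,\lambda_\beta)=(1-\beta)L(u_\beta,z_0,\lambda_0)+\beta L(u_\beta,z_0,\lambda)\ge\beta L(u_\beta,z_0,\lambda). \tag{8}$$

Cancel $\beta$ and pass to the limit, to obtain $L(u_0,z_0,\lambda)\le0$. As $\lambda\in\Lambda$ was arbitrary, (3) shows that $u_0\in\Omega$ and $p_{z_0}(u_0)\le0$. Hence $F(u_0)\ge z_0\ge\sup(\mathrm P)$. □

## Discussion and examples

Both theorems are due to Mond and Craven [8]. The passage from $F$ to $p_\mu$, which they also use, is the parametric device of Dinkelbach [5]. Their proof of Theorem 1 then takes the existence of the multipliers from a nondifferentiable Kuhn-Tucker theorem [3, Theorem 4]. That step is proved in full above.

The tools used here are not new. Separation from a closed cone underlies the sublinear Farkas lemmas of Zălinescu [11] and Glover [7]. Up to a linear change of coordinates, $M_a$ is the cone in the closed cone qualification of Jeyakumar, Dinh and Lee, and its closedness under Slater's condition is known; see [1], [4]. Yang, Jiao and Lee [10, Section 3] use such a cone for fractional duality, by way of formulas for the epigraphs of conjugates of sums and suprema.

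The saving comes from separating the cone directly from the compact set $\{0\}\times(-A)$. Because $c\le0$ on the cone, the separating vector can always be put in the form (6). The same argument then serves for (a) and (b), and produces $y$, $v$, $w$ and complementary slackness together. It needs no conjugate functions, Fritz John multiplier or subdifferential sum rule.

Case (b) is not covered by assuming that $M_a$ is closed. For example, let $S=\mathbb R_+$, $h(x)=\max(x,0)^2$ on $\mathbb R$, and $x_0=-1$. Then $M_b=\{(0,0)\}$ and (b) holds. However, the affine minorants $x-1/(4y)$ of $yh$ tend, as $y\to\infty$, to the function $x$, which minorizes no $yh$.

The proof of Theorem 2 in [8] expands a quotient to first order, and then varies $v$, $w$ and $y$ in turn. Inequality (8) replaces this calculation, and requires no rate for the convergence $u_\beta\to u_0$. It adapts a classical device from existence proofs for saddle points; compare [6, Chapter VI].

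To see why finiteness is needed in Theorem 1, take $X_0=\mathbb R^2$, $f=0$, $g=1$, $h(x)=x_1$, $S=\mathbb R_+$, $C_2=\{0\}$, and

$$C_1=\{v: v_1<0,\ v_1v_2\ge1\}.$$

Then $s_1(x)=-2\sqrt{x_1x_2}$ on $\mathbb R^2_+$, and $s_1=+\infty$ elsewhere. The maximum of (P) is $0$, attained at the origin, where both (a) and (b) hold. Yet (1) requires $v_2=0$, so (D) has no feasible point.

Finiteness is automatic when $C_1$ and $C_2$ are nonempty and compact. This covers the square-root and $p$-norm terms in the special cases listed in [8], including the problem of Chandra and Gulati [2].
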